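\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[authoryear]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\def\T{\mathfrak T}
\def\Z{\mathbb Z}
\def\R{\mathbb R}
\def\diag{\mathrm{diag}}
\def\lcm{\mathrm{lcm}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Exact trend resistant designs with bounded replications for any number of treatments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\section*{Abstract}

Consider an experiment with one trial at each of $n$ equally spaced times, in which the mean response is the sum of a treatment effect and a polynomial time trend of degree $D$. An approximate design can always be balanced for the trend, so that no information on treatment contrasts is lost. We study when an exact design, i.e., a run order, can do the same.

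Assume that every replication number $r_u$ is at least $2^{D+1}+C(7/4)^D$, where $C$ is a suitable absolute constant. We prove that a balanced run order then exists if and only if $\gcd(n,\lcm(1,\ldots,D+1))$ divides every $r_u$. The number of treatments is arbitrary, the replications may be unequal, and the leading term $2^{D+1}$ is best possible. Above the same threshold, a failure of divisibility costs at most a fraction $13n^{-3}\sum_u 1/r_u$ of the information. For all sufficiently large $D$, it follows that a common replication $r$ admits a balanced run order for every number of treatments precisely when $r$ is a multiple of $\lcm(1,\ldots,D+1)$. We also obtain a divisibility criterion, above an unspecified threshold, for polynomial trends in rectangular fields of bounded aspect ratio. The proofs establish existence only, and the constants are large.

\section{Introduction}\label{sIntro}

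When trials are performed one after another, or on neighbouring plots of a field, their results often drift with time or position. A polynomial of low degree is the usual model for such a drift. Estimating its coefficients generally reduces the precision of treatment comparisons, unless the treatments are arranged so that each of them meets the same average trend.

\citet{RH} showed that in the approximate theory this can always be achieved. An optimal design is obtained by taking the treatment proportions that are optimal without the trend and distributing them in a balanced way. To get a design that can be run, they find a balanced design with small support by linear programming and then round it heuristically. The rounding usually destroys the balance.
\bigskip

Our aim is to determine when an exact design attains the value predicted by the approximate theory. For $v$ treatments with replications $r_1,\ldots,r_v$ and a trend of degree $D$, this asks for a partition of $\{1,\ldots,n\}$ into sets of sizes $r_1,\ldots,r_v$ whose first $D$ mean moments agree.

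The question goes back to \citet{Cox}; see \citet{JR} for later constructions and \citet{AD} for numerical methods. With equal replications it is the problem of \citet{Prouhet}, whose solution uses $r=v^D$. Product and Latin square constructions are given by \citet{Jacroux} and \citet{Bolker}. For $D=1$, the order $1,\ldots,v,v,\ldots,1$ needs only two replicates. For $D\ge2$, the replication grows with $v$ in all the constructions that we know of.

Criteria of existence have been more limited. For two equally replicated treatments, \citet{FL} proved that the natural divisibility condition is sufficient once $n$ exceeds an unspecified function of $D$. In the same case, \citet{Boyd} found further obstructions for smaller $n$, and \citet{Buhler} completed the list of possible $n$ for $D\le7$. The general probabilistic theorem of \citet{KLP} was extended to partitions by \citet{LRV}, but it requires the classes to be large in comparison with their number.
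\bigskip

We show that the divisibility condition is sufficient as soon as every replication exceeds a threshold that depends on $D$ alone. In particular, the replications may stay bounded while the number of treatments grows, as is usual in variety trials. They may also be unequal, as optimal comparisons with a control require. We determine the smallest such threshold asymptotically: it is $(1+o(1))2^{D+1}$. For large $D$, this gives the exact answer to Prouhet's problem when one class size is to serve for all $v$. The number $v^D$ can be replaced by $\lcm(1,\ldots,D+1)$, and by no smaller number.

These results follow from a general theorem on converting an approximate design into an exact design with the \emph{same} moment matrix. Its proof uses several known ideas. We first set aside a small part of the trials to repair later errors, as in the absorption method of \citet{RRS}; see \citet{MP} for its use in partitions with prescribed sums. The other trials are allocated by the method of \citet{BF}. Characteristic functions are controlled by local correction with short integer relations, an idea taken from \citet{KLP}, and by Vinogradov's mean value theorem. To make the argument uniform in $v$, we let the reserved trials form many interchangeable packets with identical moments. Each treatment holds only a bounded number of packets, but it can choose them from the whole supply.

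The remainder of this section introduces the notation and the model. Section \ref{sExact} contains the results on time trends, and Section \ref{sExamples} treats comparisons with a control and two-dimensional trends. The general rounding theorem is stated in Section \ref{sRounding}. All proofs are given in the appendix.

\subsection{Notation}

For real functions on a finite set $\T$, we write $\ip{f}{g}=\sum_t f(t)g(t)$, and $\|f\|_1$, $\|f\|_2$, $\|f\|_\infty$ are the usual unnormalized norms. The indicator of a set $A$ is $1_A$, and a number also denotes the corresponding constant function. The distance from $x\in\R$ to the nearest integer is $|x|_\Z$, and $\rho(f)=\max_t|f(t)|_\Z$. The symbol $\preceq$ stands for the Loewner ordering. Throughout, $D\ge1$, $v\ge2$ and
$$m=D+1,\qquad L_D=\lcm(1,\ldots,D+1).$$

\subsection{Statistical Model}

One trial is performed under each nuisance condition $t\in\T$, $|\T|=n$, and
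\begin{equation}\label{eModel}
Y_t=\tau_{u(t)}+h^T(t)\theta+\varepsilon_t .
\end{equation}
Here $u(t)\in\{1,\ldots,v\}$ is the treatment, $h:\T\to\R^d$ is the nuisance regressor, and the errors are uncorrelated with zero mean and equal variance. Let $V$ be the span of the functions $1,h_1,\ldots,h_d$.

We describe an \emph{approximate design} $\xi$ by the functions $y_u=n\xi(u,\cdot)\ge0$, which satisfy $\sum_u y_u=1$. Its treatment proportions are $w_u=\ip{y_u}{1}/n$. The design is \emph{exact} if $y_u=1_{T_u}$ for a partition $T_1,\ldots,T_v$ of $\T$, and its \emph{replications} are then $r_u=|T_u|$. Two designs have the same moment matrix if and only if $y_u-y_u'\perp V$ for all $u$. A design with $w>0$ is \emph{balanced} if $y_u-w_u\perp V$ for all $u$. For an exact design this means
\begin{equation}\label{eBalance}
\frac1{r_u}\sum_{t\in T_u}h(t)=\frac1n\sum_{t\in\T}h(t),\qquad u=1,\ldots,v.
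\end{equation}

Let $Q^T\tau$ be a system of contrasts, where $Q$ has full column rank and no zero row. We denote its information matrix in (\ref{eModel}) by $N(\xi)$. Without nuisance effects, the information matrix is $N_0(w)=(Q^T\diag(w)^{-1}Q)^{-1}$. By Propositions 1--3 of \citet{RH},
\begin{equation}\label{eRH}
N(\xi)\preceq N_0(w),\quad\text{with equality if $\xi$ is balanced.}
\end{equation}
Optimality criteria $\Phi$ are information functions in the sense of \citet{Puk}. In particular, they are isotonic and positively homogeneous.

\section{Exact Trend Resistant Designs}\label{sExact}

\subsection{Preliminaries}

In this section, $\T=\{1,\ldots,n\}$ and $h(t)=(t,t^2,\ldots,t^D)^T$. Exact designs will be called \emph{run orders}. Sums of integer-valued polynomials over $T_u$ are integers, which restricts the possible replications.

\begin{proposition}\label{pDiv}
The numbers $r_u\binom nj/n$, $1\le j\le D+1$, $1\le u\le v$, are all integers if and only if
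\begin{equation}\label{eDiv}
\gcd(n,L_D)\ \text{ divides each of }\ r_1,\ldots,r_v .
\end{equation}
Every balanced run order satisfies (\ref{eDiv}).
\end{proposition}

Condition (\ref{eDiv}) is not sufficient in general. The next obstruction comes from evaluation at a root of unity, as in \citet{Boyd}. A similar $2$-adic phenomenon governs the number of summands in the Hilbert--Kamke problem \citep{Arkhipov}.

\begin{proposition}\label{pLower}
Let $v>1$, $v\equiv1\pmod{2^{D+1}L_D}$, and $r_1=\ldots=r_v=2^{D+1}-3$. Then (\ref{eDiv}) holds, but there is no balanced run order with these replications.
\end{proposition}

\subsection{Conditions of Existence}

Let $p_j$ be the polynomial of degree $j$ with leading coefficient $1/j!$ that is orthogonal on $\T$ to all polynomials of lower degree. For instance, $p_1(t)=t-(n+1)/2$. A run order is balanced if and only if $p_1,\ldots,p_D$ sum to zero over each $T_u$. The following theorem is our main result.

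\begin{theorem}\label{tMain}
There is an absolute constant $C$ with the following property. Let $D\ge1$, $v\ge2$, and let $r_1,\ldots,r_v$ be integers with sum $n$ such that
\begin{equation}\label{eLarge}
\min_u r_u\ge 2^{D+1}+C(7/4)^D.
\end{equation}
\begin{enumerate}
\item[(i)] There is a run order with these replications such that $\big|\sum_{t\in T_u}p_j(t)\big|<1$ for all $u$ and all $1\le j\le D$.
\item[(ii)] A balanced run order with these replications exists if and only if (\ref{eDiv}) holds.
\end{enumerate}
\end{theorem}

Let $r_0(D)$ be the least integer such that (\ref{eDiv}) is sufficient for every $v$ and all replications $r_u\ge r_0(D)$. Theorem \ref{tMain} shows that this integer exists. Together with Proposition \ref{pLower}, it gives
$$2^{D+1}-2\le r_0(D)\le 2^{D+1}+O\big((7/4)^D\big).$$
If $n$ has no prime factor up to $D+1$, condition (\ref{eDiv}) is void, and all replications satisfying (\ref{eLarge}) can be balanced.

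\subsection{Equireplicate Designs}

A balanced run order with $r_1=\ldots=r_v=r$ is a partition of $\{1,\ldots,vr\}$ into $v$ sets with equal sums of $j$-th powers for $0\le j\le D$. For every $D$, Theorem \ref{tMain} shows that any multiple $r$ of $L_D$ satisfying (\ref{eLarge}) serves for all $v$ at once. Since $L_D$ eventually exceeds the threshold, we obtain an exact result.

\begin{corollary}\label{cLcm}
There is an absolute constant $D_0$ such that the following holds for $D\ge D_0$.
\begin{enumerate}
\item[(i)] Balanced run orders with common replication $r$ exist for every $v\ge2$ if and only if $L_D$ divides $r$.
\item[(ii)] If $v$ is divisible by all primes up to $D+1$, the sizes of the balanced equireplicate run orders of $v$ treatments are exactly the positive multiples of $vL_D$.
\end{enumerate}
\end{corollary}

We have not computed $D_0$, and we do not know whether (i) holds for every $D$.

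\subsection{Optimality and Efficiency}

Part (i) of Theorem \ref{tMain} also covers the replications for which balance is impossible.

\begin{theorem}\label{tEff}
Let $r=(r_1,\ldots,r_v)^T$ satisfy (\ref{eLarge}). Put $\eta=0$ if (\ref{eDiv}) holds, and $\eta=13n^{-3}\sum_u 1/r_u$ otherwise. There is a run order $\xi$ with replications $r$ such that
$$N(\xi)\succeq(1-\eta)N_0(r/n)\quad\text{for every system of contrasts.}$$
If $r$ maximizes $\Phi(N_0(r/n))$ among positive integer vectors with sum $n$, then $\xi$ has $\Phi$-efficiency at least $1-\eta$ among all run orders of size $n$. If the proportions $r/n$ are $\Phi$-optimal without the trend, the same bound holds among all approximate designs.
\end{theorem}

Thus, under (\ref{eDiv}) and (\ref{eLarge}), optimal replications for the model without a trend yield an optimal exact design for the model with the trend. In general, only the constant in $\eta$ can be improved. If $n$ is even and the replications are equal and odd, every run order loses at least a fraction $3n^{-3}\sum_u1/r_u$ of the information on some contrast. We verify this after the proof of the theorem.

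\section{Examples}\label{sExamples}

\subsection{Comparison with a Control}

Let the contrasts be $\tau_u-\tau_1$, $u=2,\ldots,v$, and fix a multiple $r$ of $L_D$ that satisfies (\ref{eLarge}). By Theorem 6 of \citet{RH}, it is $E$-optimal to give half of the trials to the control and to divide the rest equally. Hence, for every $v$, some run order with replications $(v-1)r,r,\ldots,r$ is $E$-optimal among all approximate designs under a trend of degree $D$. If $v-1=a^2$ is a square, the replications $ar,r,\ldots,r$ give an $A$-optimal run order in the same way. In both cases, the replication of a test treatment does not depend on $v$.

\subsection{Two-Dimensional Trends}

Let $\T=\{1,\ldots,n_1\}\times\{1,\ldots,n_2\}$ be a field of $n=n_1n_2$ plots, and let $h$ consist of the monomials $t_1^it_2^j$ with $1\le i+j\le D$.

\begin{theorem}\label{tField}
For every $D\ge1$ and $\lambda\ge1$ there is a number $r(D,\lambda)$ with the following property. Let $n_1\le n_2\le\lambda n_1$, and let $r_1,\ldots,r_v\ge r(D,\lambda)$ be integers with sum $n$. A balanced exact design with these replications exists if and only if
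\begin{equation}\label{eField}
\frac{r_u}{n}\binom{n_1}{i+1}\binom{n_2}{j+1}\in\Z\quad\text{for all $u$ and all $i,j\ge0$ with $i+j\le D$.}
\end{equation}
\end{theorem}

The threshold is again independent of the number of treatments, but we do not determine its size.

\section{Converting Approximate Designs to Exact Designs}\label{sRounding}

We return to the general model (\ref{eModel}), with an integer-valued regressor. For a non-empty $A\subseteq\T$, let $S_s$ and $S'_s$ be independent, each being the sum of the values of $h$ at $s$ independent uniform points of $A$. Put
$$\varphi_A(\alpha)=\frac1{|A|}\sum_{t\in A}\exp(2\pi\mathrm i\,\alpha^Th(t)),\qquad
I_s(A)=\Pr(S_s=S_s')=\int_{[0,1]^d}|\varphi_A(\alpha)|^{2s}\,d\alpha .$$

Let $b\ge d$ be an integer. Suppose that $1\le h_j(t)\le B_j\le n^b$ for some integers $B_j$, and put $B=B_1\cdots B_d$. We call the model \emph{$b$-regular} if, in addition, the following conditions hold.
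\begin{enumerate}
\item[(R1)] $I_b(\T)\le e^b/B$.
\item[(R2)] There is a linear space $W\supseteq V$ with $\dim W\le b$ that contains every function $g$ which satisfies $\|g\|_\infty<1/b$ and is congruent modulo $1$ to a member of $V$.
\item[(R3)] For every $f\in W$, the set $E_f=\{t:|f(t)|_\Z\ge\rho(f)/b\}$ has at least $n/b$ elements.
\end{enumerate}
Condition (R1) says that sums of $b$ regressors are spread over their natural range. Conditions (R2) and (R3) control the trends that are nearly integer-valued. The space $W$ may have to be larger than $V$. For example, $(-1)^t/2^{D+1}$ is congruent modulo $1$ to a polynomial of degree at most $D$, as the binomial expansion of $(1-2)^t$ shows.

\begin{theorem}\label{tRound}
There is an absolute constant $b_0$ with the following property. Let the model be $b$-regular, where $b\ge b_0$ and $n\le e^bv$. Let $H\ge1$, and let $U\subseteq V^\perp$ be a linear space spanned by integer-valued functions $z$ with $\|z\|_1\le H$. Suppose that an approximate design satisfies
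$$y_u\in\Z^\T+U\qquad\text{and}\qquad b^{41}H/n\le y_u(t)\le b/v\qquad\text{for all }u,t.$$
Then there is an exact design with the same moment matrix.
\end{theorem}

The restriction $n\le e^bv$ is harmless in our applications, because a highly replicated treatment can be split into several auxiliary treatments. We have not optimized the exponents. The theorem is a statement of existence, and it does not replace numerical methods for experiments of practical size.

\section*{Appendix}

We first prove Theorem \ref{tRound}. Until that proof is complete, its hypotheses are in force and $b$ is sufficiently large. Summing the lower bounds on $y_u(t)$ over $u$ gives
$$b^{41}v\le n\le e^bv.$$
We measure errors by the seminorm
$$\|z\|_*=\max\{\ip zf: f\in W,\ \|f\|_\infty\le1\}\le\|z\|_1,$$
which is a norm on the space $\R^\T/W^\perp$ of dimension at most $b$. Applying (R3) to a small multiple of $f$, we obtain
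\begin{equation}\label{eLev}
\|f\|_\infty^2\le b^3\|f\|_2^2/n\qquad\text{for all }f\in W.
\end{equation}
For any $\sigma\in\Z^d$ and any two of the $2s$ points that define $S_s$ and $S_s'$,
\begin{equation}\label{eCollision}
\Pr(\text{the two points coincide and }S_s-S_s'=\sigma)\le I_{s-1}(A)/|A|.
\end{equation}
Indeed, by Fourier inversion the signed sum over the other $2s-2$ points takes any given value with probability at most $I_{s-1}(A)$.

\begin{lemma}\label{lDecay}
If $|A|\ge e^{-b}n$ and $b^3\le s\le e^b$, then $I_{s-1}(A)\le(1+b^3/s)I_s(A)$.
\end{lemma}

\begin{proof}
Write $I_j=I_j(A)$. Counting solutions and using (R1), we get $I_b\le(n/|A|)^{2b}I_b(\T)\le e^{3b^2}/B$. The sum $S_s$ takes at most $s^dB$ values, so $I_s\ge e^{-b^2}/B$. By the Cauchy--Schwarz inequality, $I_{j-1}/I_j$ is non-increasing in $j$. Hence $(I_{s-1}/I_s)^{s-b}\le I_b/I_s\le e^{4b^2}$, and $I_{s-1}/I_s\le\exp(8b^2/s)\le1+b^3/s$.
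\end{proof}

The next lemma shows that a small error can be removed exactly by exchanging a bounded number of trials. Put $\kappa=b^{13}$.

\begin{lemma}\label{lExchange}
Let $A\subseteq\T$ satisfy $|A|\ge\max(e^{-b}n,8\kappa^2)$ and $|A\cap E_f|\ge|A|/(8b)$ for all $f\in V$. Let $z\in\Z^\T$, $\ip z1=0$ and $\|z\|_*\le b^3$. Then $A$ has disjoint subsets $A^+,A^-$ of size $\kappa$ such that $1_{A^+}-1_{A^-}-z\perp V$.
\end{lemma}

\begin{proof}
Let $\sigma=\sum_tz(t)h(t)$. Fix $\alpha\in\R^d$, write $\varphi_A(\alpha)=|\varphi_A(\alpha)|\exp(2\pi\mathrm i\omega)$, and put $f=\alpha^Th-\omega\in V$. Since $1-\cos2\pi x\ge8|x|_\Z^2$, the assumption on $A$ gives
$$1-|\varphi_A(\alpha)|^2\ge1-|\varphi_A(\alpha)|=\frac1{|A|}\sum_{t\in A}\big(1-\cos2\pi f(t)\big)\ge\rho(f)^2/b^3 .$$

We claim that $|\alpha^T\sigma|_\Z\le b^3\rho(f)$. This is trivial if $\rho(f)\ge1/b$. Otherwise, $f$ is congruent modulo $1$ to a function $g$ with $\|g\|_\infty=\rho(f)$, and $g\in W$ by (R2). Then $\alpha^T\sigma=\ip zf\equiv\ip zg\pmod 1$ and $|\ip zg|\le b^3\rho(f)$, as claimed. Since $1-\cos2\pi x\le20|x|_\Z^2$, we conclude that
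$$1-\cos(2\pi\alpha^T\sigma)\le20b^9\big(1-|\varphi_A(\alpha)|^2\big)\qquad\text{for all }\alpha.$$

Write $I_j=I_j(A)$. Lemma \ref{lDecay} gives $I_\kappa-I_{\kappa+1}\le b^{-10}I_\kappa$. Therefore
$$\Pr(S_\kappa-S_\kappa'=\sigma)=\int|\varphi_A(\alpha)|^{2\kappa}\cos(2\pi\alpha^T\sigma)\,d\alpha\ge I_\kappa-20b^9(I_\kappa-I_{\kappa+1})\ge I_\kappa/2 .$$
By (\ref{eCollision}) and $I_{\kappa-1}\le2I_\kappa$, the outcomes with a repeated point contribute less than $4\kappa^2I_\kappa/|A|\le I_\kappa/2$. So some outcome with $S_\kappa-S'_\kappa=\sigma$ consists of $2\kappa$ distinct points.
\end{proof}

\begin{lemma}\label{lPackets}
Let $s=b^5$ and $q=b^{27}v$. There are between $q/2$ and $q$ disjoint $s$-element subsets of $\T$, called packets, each with one marked point, such that
\begin{enumerate}
\item[(i)] the sum of $h$ over a packet is the same for all packets;
\item[(ii)] for every $f\in V$, the set $E_f$ contains at least $q/(4b)$ marked points.
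\end{enumerate}
\end{lemma}

\begin{proof}
Let $t_1,\ldots,t_s$ be independent and uniform on $\T$, let $\mu_j$ be the distribution of $S_j=h(t_1)+\ldots+h(t_j)$, and write $I_j=I_j(\T)$. Given $S_s=\sigma$, the points are exchangeable, and each has the distribution
$$\nu_\sigma(t)=\frac{\mu_{s-1}(\sigma-h(t))}{n\mu_s(\sigma)}.$$
Put $\beta_\sigma=n\|\nu_\sigma\|_2^2-1=n\|\nu_\sigma-1/n\|_2^2$ and $\pi_\sigma=\Pr(t_1=t_2\mid S_s=\sigma)$. If $\sigma$ is drawn with probability $\mu_s(\sigma)^2/I_s$, then Lemma \ref{lDecay} and (\ref{eCollision}) give
$$\mathrm E\,\beta_\sigma=\frac{I_{s-1}}{I_s}-1\le\frac1{b^2},\qquad
\mathrm E\,\pi_\sigma=\frac{\Pr(t_1=t_2,\ S_s=S_s')}{I_s}\le\frac2n .$$
By Markov's inequality, we can fix $\sigma$ with $\beta_\sigma\le3/b^2$ and $\pi_\sigma\le6/n$. For any set $E$ we have $|\nu_\sigma(E)-|E|/n|\le(\beta_\sigma|E|/n)^{1/2}$. Hence (R3) implies $\nu_\sigma(E_f)\ge3/(4b)$ for all $f\in V$.

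Next, we count the sets $E_f$, $f\in V$. Each has the form $\{t:|f(t)|_\Z\ge\lambda\}$. As $h$ is integer-valued, we may take $f=\alpha_0+\alpha^Th$ with all coefficients in $[0,1)$. The set is then determined by the signs of $f(t)-j\pm\lambda$ for $t\in\T$ and integers $0\le j\le1+bn^b$. These are affine functions of $(\alpha_0,\alpha,\lambda)\in\R^{d+2}$, and $k$ affine functions on this space have at most $(2k+1)^{d+2}$ sign patterns. So there are at most $n^{(b+3)(b+2)}\le\exp(2b^3v)$ such sets.

Draw $q$ independent tuples from the conditional distribution of $(t_1,\ldots,t_s)$, and mark the first entry of each. By Chernoff's inequality, a given $E_f$ receives fewer than $q/(2b)$ marked entries with probability at most $\exp(-q/(24b))$. With probability greater than $1/2$, this happens for no $E_f$.

Discard every tuple that has a repeated entry or meets another tuple. Since $\|\nu_\sigma\|_2^2\le2/n$, the expected number discarded is at most $q(3s^2/n+2qs^2/n)\le5q/b^4$. With probability at least $1/2$, at most $q/b^2$ tuples are discarded. When both events occur, the remaining tuples are the required packets.
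\end{proof}

We will use the following form of the Steinitz lemma.

\begin{lemma}[\citealp{GS}]\label{lSteinitz}
In a normed space of dimension at most $b$, finitely many vectors of norm at most $1$ with sum zero can be ordered so that all partial sums have norm at most $b$.
\end{lemma}

\paragraph{Proof of Theorem \ref{tRound}\\}
\emph{Step 1: integer targets.} For every $x\in U$ there is an integer-valued $x'\in U$ with $\|x-x'\|_*\le bH/2$. To see this, express $x$ modulo $W^\perp$ by at most $b$ of the spanning functions and round the coefficients. As $y_1+\ldots+y_u\in\Z^\T+U$, there is therefore $Z_u\in\Z^\T$ that differs from $y_1+\ldots+y_u$ by an element of $U$ of seminorm at most $bH/2$. We take $Z_0=0$ and $Z_v=1$. The integer-valued functions $z_u=Z_u-Z_{u-1}$ satisfy
$$\textstyle\sum_uz_u=1,\qquad z_u-y_u\perp V,\qquad\|z_u-y_u\|_*\le bH.$$
It suffices to find a partition with $1_{T_u}-z_u\perp V$ for all $u$.

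\emph{Step 2: reserving the packets.} Distribute the packets of Lemma \ref{lPackets} among the treatments as evenly as possible. Each treatment receives between $2\kappa$ and $b^{27}$ packets. Let $R_u$ be the union of those given to treatment $u$, let $R=\bigcup_uR_u$, and let $\T'=\T\setminus R$. Then $|R_u|\le b^{32}$ and $|R|\le b^{32}v$. The functions
$$c_u=z_u-1_{R_u}-y_u1_{\T'}=(z_u-y_u)-1_{R_u}+y_u1_R$$
sum to zero, and $\|c_u\|_*\le bH+b^{32}+b^{33}\le b^{34}H$.

Since $b^3|R|/n\le1/2$, inequality (\ref{eLev}) gives $\|f\|_\infty^2\le(2b^3/n)\sum_{t\in\T'}f(t)^2$ for $f\in W$. In particular, there is a unique $\gamma_u\in W$ with $\ip{\gamma_u1_{\T'}}{f}=\ip{c_u}{f}$ for all $f\in W$. We have $\sum_u\gamma_u=0$ and
$$\|\gamma_u\|_\infty^2\le(2b^3/n)\ip{c_u}{\gamma_u}\le(2b^{37}H/n)\|\gamma_u\|_\infty .$$
Thus the functions $x_u=(y_u+\gamma_u)1_{\T'}$ are non-negative, they sum to $1_{\T'}$, and $x_u+1_{R_u}-z_u\perp W$.

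\emph{Step 3: rounding with bounded errors.} Call an entry $x_u(t)$ floating if it lies in $(0,1)$, and call a treatment active if it has more than $2b$ floating entries. While an active treatment exists, we change only floating entries, preserving $\sum_ux_u(t)$ for each $t$ and preserving $x_u$ modulo $W^\perp$ for each active $u$.

Suppose that there are $k$ floating entries. A point with a floating entry has at least two, so there are at most $k/2$ equations of the first kind. There are fewer than $k/2$ of the second kind. Hence we can move along a non-zero solution until another entry reaches $0$ or $1$. When no active treatment is left, we give each unresolved point to one of its floating treatments. This yields a partition $T_1',\ldots,T_v'$ of $\T'$. After a treatment ceases to be active, at most $2b$ of its entries change. So $\|1_{T_u'}-x_u\|_*\le2b$ for the original $x_u$.

Put $\zeta_u=z_u-1_{R_u}-1_{T_u'}$. The integers $\ip{\zeta_u}1$ sum to zero and have modulus at most $2b$. We make them all zero by moving points of $\T'$ from the classes that are too large to those that are too small. This is possible because $\ip{z_u}1\ge b^{41}>|R_u|$, and each class gains or loses at most $2b$ points. After this change,
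$$\textstyle\sum_u\zeta_u=0,\qquad\ip{\zeta_u}1=0,\qquad\|\zeta_u\|_*\le4b .$$

\emph{Step 4: removing the errors.} By Lemma \ref{lSteinitz}, we may relabel the treatments so that $\Gamma_u=\zeta_1+\ldots+\zeta_u$ satisfies $\|\Gamma_u\|_*\le4b^2\le b^3$ for all $u$. Note that $\Gamma_0=\Gamma_v=0$.

For $u=1,\ldots,v-1$ in turn, apply Lemma \ref{lExchange} to $\Gamma_u$ and to the set $A$ of marked points not used so far. Fewer than $2\kappa v\le q/(8b)$ marked points are ever used. Hence $|A\cap E_f|\ge q/(8b)\ge|A|/(8b)$ and $|A|\ge q/4\ge\max(e^{-b}n,8\kappa^2)$, as the lemma requires. We obtain pairwise disjoint sets $A_u^+,A_u^-$ of $\kappa$ marked points with $1_{A_u^+}-1_{A_u^-}-\Gamma_u\perp V$.

Now redistribute the packets, keeping the number held by each treatment. Give the packets marked by $A_u^-$ to treatment $u$, and those marked by $A_u^+$ to treatment $u+1$. This prescribes at most $2\kappa$ packets for each treatment, so it can be done. By Lemma \ref{lPackets}(i), the sum of any $f\in V$ over any class is unchanged. Finally, for each $u<v$, let treatments $u$ and $u+1$ exchange the sets $A_u^-$ and $A_u^+$. Modulo $V^\perp$, the indicator of class $u$ increases by $\Gamma_u-\Gamma_{u-1}=\zeta_u$, and so it becomes $z_u$.
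\qed
\bigskip

We turn to polynomial trends on $\T=\{1,\ldots,n\}$. We identify a function $z$ with the polynomial $\sum_tz(t)x^{t-1}$. Then $z\perp V$ if and only if $(x-1)^m$ divides $z$. With $\chi(t)=(-1)^{t-1}$, the number $\ip z\chi$ is the value of this polynomial at $-1$. Let $\Delta_j$ be the function identified with $(x-1)^j$, so that $\ip{\Delta_j}f$ is the $j$-th forward difference of $f$ at $t=1$.

\paragraph{Proof of Proposition \ref{pDiv}\\}
For $j\le m$, the denominator of $\binom nj/n=\binom{n-1}{j-1}/j$ divides both $n$ and $j$, so it divides $\gcd(n,L_D)$. Conversely, let a prime power $j=p^i$ divide $\gcd(n,L_D)$. Then $j\le m$. For $0<k<j$, the numbers $n-k$ and $k$ contain the same power of $p$, so $\binom{n-1}{j-1}=\prod_{0<k<j}(n-k)/k$ is prime to $p$. Integrality of $r_u\binom nj/n$ therefore forces $j\mid r_u$. Finally, in a balanced run order $r_u\binom nj/n=\sum_{t\in T_u}\binom{t-1}{j-1}$ is an integer.
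\qed

\paragraph{Proof of Proposition \ref{pLower}\\}
Condition (\ref{eDiv}) holds because $v$ is prime to $L_D$. In a balanced run order, $(x-1)^m$ would divide each $1_{T_u}-1_{T_1}$ in $\Z[x]$. The integers $c_u=\ip{1_{T_u}}\chi$ would then be mutually congruent modulo $2^m$. Their sum is $1$, as $n$ is odd, so $c_u\equiv vc_u\equiv1\pmod{2^m}$. Since $|c_u|\le2^m-3$, every $c_u$ equals $1$. Their sum is then $v>1$, a contradiction.
\qed
\bigskip

For (R1) we need an effective form of Vinogradov's mean value theorem. Let $J_{s,k}(n)$ be the number of solutions of $\sum_{i=1}^s t_i^j=\sum_{i=s+1}^{2s}t_i^j$, $1\le j\le k$, in $\{1,\ldots,n\}$. In the next lemma we record only the order of growth of Steiner's explicit constant.

\begin{lemma}[Theorem 1.2 of \citealp{Steiner}, with $s=3k^2$]\label{lVin}
Let $k\ge3$, $s=3k^2$ and $n\ge s^{10}$. Then $J_{s,k}(n)\le C_kn^{2s-k(k+1)/2}$, where $\log C_k\le\exp(O(\log^2k))$.
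\end{lemma}

\begin{lemma}\label{lRegular}
Let $c$ be a sufficiently large absolute constant and $b=\lceil\exp(c\log^2(D+2))\rceil$. For $n\ge b^{10}$, the model of Section \ref{sExact} is $b$-regular.
\end{lemma}

\begin{proof}
Note that $b\ge(D+2)^c$. Take $B_j=n^j$, $k=D+2$ and $s=3k^2\le b$. The difference of the two sides of the $j$-th equation takes at most $2sn^j$ values. By Fourier inversion, any prescribed vector of $k$ differences occurs at most $J_{s,k}(n)$ times. Summing over the last two differences, we get
$$I_b(\T)\le I_s(\T)=n^{-2s}J_{s,D}(n)\le4s^2n^{2D+3-2s}J_{s,k}(n)\le4s^2C_k/B\le e^b/B,$$
which is (R1).

Let $\Lambda=8m^3$. The $2^\Lambda$ subsets of $\{0,\ldots,\Lambda-1\}$ have at most $(2\Lambda)^{m^2}<2^\Lambda$ different vectors of power sums of degrees $0,\ldots,D$. Subtracting the indicators of two subsets with equal power sums and translating, we find $\ell<8m^3$ and $a_0,\ldots,a_\ell\in\{0,\pm1\}$ with $a_0a_\ell\ne0$, such that $\sum_ia_if(i)=0$ for every polynomial $f$ of degree at most $D$. Let $W$ consist of all functions $f$ on $\T$ with
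\begin{equation}\label{eRelation}
\sum_{i=0}^\ell a_if(t+ij)=0\qquad\text{whenever $j\in\Z$ and }t,\ t+\ell j\in\T.
\end{equation}
Then $V\subseteq W$. The relations with $j=1$ determine $f$ from its first $\ell$ values, so $\dim W\le\ell$. If $g$ is as in (R2), the sums (\ref{eRelation}) for $g$ are integers of modulus at most $(\ell+1)/b<1$. Thus $g\in W$, and (R2) holds.

Let $f\in W$ and $t\in\T$. Provided $n\ge4\ell$, at least $\lfloor(n-1)/(2\ell)\rfloor\ge n/(4\ell)$ non-zero steps $j$ are allowed in (\ref{eRelation}). For each of them, some $1\le i\le\ell$ has $|f(t+ij)|_\Z\ge|f(t)|_\Z/\ell$. A given point arises from at most $\ell$ pairs $(i,j)$. Hence
\begin{equation}\label{eSpread}
|f(t')|_\Z\ge|f(t)|_\Z/\ell\quad\text{for at least $n/(4\ell^2)$ points }t'\in\T.
\end{equation}
As $b\ge4\ell^2$, this proves (R3).
\end{proof}

The space $V^\perp$ is spanned by translates of $\Delta_m$, and $\|\Delta_m\|_1=2^m$. The sharp threshold rests on the fact that much shorter functions suffice after one further linear condition is imposed.

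\begin{lemma}\label{lShort}
Let $b$ be as in Lemma \ref{lRegular}, $H=b\,3^{m/2}$ and $n\ge H$. The space $U=\{z\in V^\perp:\ip z\chi=0\}$ is spanned by integer-valued functions with $\|z\|_1\le H$.
\end{lemma}

\begin{proof}
Let $k=\lceil m/3\rceil$ and $F(x)=(1-x)^{2k}(1-x^2)^k$. On the unit circle, $|1-x|^2|1-x^2|\le3^{3/2}$. By the Cauchy--Schwarz inequality and Parseval's identity, $\|F\|_1\le(4k+1)^{1/2}3^{3k/2}\le H$.

Next, let $\Lambda=\lceil2^{m/3}\rceil$ and $G(x)=(1-x^2)\prod_{i=1}^{m-1}(1-x^{k_i})$, where the $k_i$ are independent and uniform on $\{1,3,\ldots,2\Lambda-1\}$. Then
$$\mathrm E\|G\|_2^2=\frac1{2\pi}\int_0^{2\pi}4\sin^2\omega\,\Big(2-\frac{\sin2\Lambda\omega}{\Lambda\sin\omega}\Big)^{m-1}d\omega .$$
Where $|\sin\omega|\ge m/\Lambda$, the integrand is at most $4(2+1/m)^{m-1}\le4\cdot2^m$. The other $\omega$ form a fraction at most $m/\Lambda$ of the interval, and there the integrand is at most $(m/\Lambda)^24^m$. So we can fix the $k_i$ with $\|G\|_2^2\le5m^32^m$. As $G$ has at most $2m\Lambda+1\le5m2^{m/3}$ coefficients, $\|G\|_1\le5m^22^{2m/3}\le H$.

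The only roots of $F$ are $\pm1$. The polynomial $G$ has a root of order exactly $m$ at $1$, and a simple root at $-1$ because the $k_i$ are odd. Hence $\gcd(F,G)=(x-1)^m(x+1)$, and $U$ consists of the multiples of this polynomial of degree less than $n$. Every $z\in U$ can be written as $P_1F+P_2G$ with real polynomials $P_1,P_2$ and $\deg P_2<\deg F$. Since $\deg F+\deg G\le n$, both terms have degree less than $n$. So $U$ is spanned by translates of $F$ and $G$.
\end{proof}

\paragraph{Proof of Theorem \ref{tMain}\\}
Take $b\ge b_0$, $H$ and $U$ from Lemmas \ref{lRegular} and \ref{lShort}, and let $r_*=\lceil2^m+b^{43}3^{m/2}\rceil$. Since $b=e^{o(D)}$ and $\sqrt3<7/4$, condition (\ref{eLarge}) with a suitable $C$ implies $\min_ur_u\ge r_*$. For (i), it suffices to find a run order with the given replications such that
\begin{equation}\label{eCumul}
0\le\sum_{t\in T_1\cup\ldots\cup T_u}p_j(t)<1\qquad\text{for all $u$ and }1\le j\le D.
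\end{equation}
This property is preserved when consecutive classes are merged. By splitting the treatments, we may therefore assume that $r_*\le r_u<2r_*$ for all $u$. Then $r_*\le n\le2r_*v\le e^bv$, and both lemmas apply.

Let $g$ be the orthogonal projection of $\chi$ on $V$, and let $\psi=\chi-g$. The functions $1,p_1,\ldots,p_D,\psi$ form an orthogonal basis of $U^\perp$. The set $\T$ splits into at most $D$ intervals on which $g$ is monotone. On each of them, pairing consecutive terms bounds the alternating sum of $g$ by $3\|g\|_\infty$. Hence $\|g\|_2^2=\ip\chi g\le3D\|g\|_\infty$, and (\ref{eLev}) gives $\|g\|_\infty\le b^4/n$. It follows that $\|\psi\|_\infty\le1+b^4/n$ and $\|\psi\|_2^2=n-\|g\|_2^2\ge n-1$. Also $\|p_j\|_\infty\ge1$, because the $j$-th difference of $p_j$ with step $2$ equals $2^j$. Using (\ref{eLev}) once more, we obtain
\begin{equation}\label{eBasis}
\frac{n\|\psi\|_\infty}{\|\psi\|_2^2}\le1+\frac{2b^4}n,\qquad\frac{n\|p_j\|_\infty}{\|p_j\|_2^2}\le b^3 .
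\end{equation}

Choose $Z_0,\ldots,Z_v\in\Z^\T$ such that
$$\ip{Z_u}1=r_1+\ldots+r_u,\qquad\ip{Z_u}{p_j}\in[0,1)\ \ (1\le j\le D),\qquad\ip{Z_u}\psi\in[0,2^m).$$
We take $Z_0=0$ and $Z_v=1$. The others are obtained by adding integer multiples of $\Delta_0,\ldots,\Delta_m$ in turn. This works because $\Delta_j$ is orthogonal to polynomials of degree less than $j$, while $\ip{\Delta_j}{p_j}=1$ and $\ip{\Delta_m}\psi=(-2)^m$.

Let $y_u$ be the orthogonal projection of $Z_u-Z_{u-1}$ on $U^\perp$. Then $\sum_uy_u=1$ and $y_u\in\Z^\T+U$. Expanding $y_u$ in the orthogonal basis and using (\ref{eBasis}) and $n\ge2^m$, we get
$$|ny_u(t)-r_u|\le Db^3+2^m(1+2b^4/n)\le2^m+3b^4 .$$
Consequently $b^{41}H/n\le y_u(t)\le2r_u/n\le4/v$. Theorem \ref{tRound} gives a partition with $1_{T_u}-(Z_u-Z_{u-1})\perp V$. It has replications $r_u$ and satisfies (\ref{eCumul}). This proves (i).

In (ii), necessity is Proposition \ref{pDiv}. Assume (\ref{eDiv}), take the run order from (i), and let $z=1_{T_u}-r_u/n$. Clearly $z\perp1$. Suppose that $z$ is orthogonal to all polynomials of degree less than $j$, where $1\le j\le D$. The polynomials $p_j$ and $\binom{t-1}j$ have the same leading term, so
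$$\sum_{t\in T_u}p_j(t)=\ip z{p_j}=\sum_{t\in T_u}\binom{t-1}j-\frac{r_u}n\binom n{j+1}.$$
By Proposition \ref{pDiv} this is an integer, and by (i) it is zero. Induction on $j$ gives $z\perp V$.
\qed

\paragraph{Proof of Corollary \ref{cLcm}\\}
By the prime number theorem, $L_D=e^{(1+o(1))D}$. For large $D$, every positive multiple of $L_D$ thus satisfies (\ref{eLarge}), and it satisfies (\ref{eDiv}) for every $v$. Conversely, let all primes up to $m$ divide $v$, and suppose that $L_D\nmid r$. For some prime $p$, the exact power $p^i$ dividing $r$ satisfies $p^{i+1}\mid L_D$. Then $p^{i+1}$ divides $\gcd(vr,L_D)$ but not $r$, and (\ref{eDiv}) fails.
\qed

\paragraph{Proof of Theorem \ref{tEff}\\}
If (\ref{eDiv}) holds, the matrix inequality follows from Theorem \ref{tMain}(ii) and (\ref{eRH}). Otherwise, take the run order from Theorem \ref{tMain}(i). Replacing $h$ by $(p_1,\ldots,p_D)^T$ shifts all $\tau_u$ by a common constant and leaves the contrasts unchanged. Let $\delta_j\in\R^v$ have the entries $\sum_{t\in T_u}p_j(t)$. The Schur complement $M_\tau$ of the nuisance block in the moment matrix satisfies
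\begin{equation}\label{eSchur}
nM_\tau=\diag(r)-\sum_{j=1}^D\delta_j\delta_j^T/\|p_j\|_2^2 .
\end{equation}
By the Cauchy--Schwarz inequality, $\delta_j\delta_j^T\preceq(\sum_u1/r_u)\,\diag(r)$. The norms of the discrete Chebyshev polynomials are $\|p_j\|_2^2=\binom{n+j}{2j+1}/\binom{2j}j$ \citep[Section 2.8]{Szego}. Thus $\|p_1\|_2^2=n(n^2-1)/12$, and since $n\ge100m$,
$$\frac{\|p_{j+1}\|_2^2}{\|p_j\|_2^2}=\frac{n^2-(j+1)^2}{4(2j+1)(2j+3)}\ge100\qquad\text{for }j<D.$$
So $\sum_j\|p_j\|_2^{-2}\le13/n^3$ and $M_\tau\succeq(1-\eta)\diag(r/n)$, where $\eta<1$. Therefore $N(\xi)=(Q^TM_\tau^{-1}Q)^{-1}\succeq(1-\eta)N_0(r/n)$. The statements on efficiency follow by applying (\ref{eRH}) to the competing designs.
\qed
\bigskip

To verify the remark after Theorem \ref{tEff}, let $n$ be even and let all replications equal an odd number $r$. For any run order, the entries of $\delta_1$ sum to zero and lie in $\frac12+\Z$. By (\ref{eSchur}), the contrast $\delta_1^T\tau$ loses at least a fraction $\|\delta_1\|_2^2/(r\|p_1\|_2^2)\ge3v/(rn^3)$ of its information.

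\paragraph{Proof of Theorem \ref{tField}\\}
The products $\binom{t_1-1}i\binom{t_2-1}j$, $i+j\le D$, form a basis of $V$. In a balanced design, their sums over $T_u$ are the numbers in (\ref{eField}), which proves necessity.

We next show that the model is $b$-regular whenever $b$ is large in terms of $D,\lambda$ and $n\ge b$. In that case both sides of the field are large. Theorem 1.5 of \citet{PPW} implies the following. For $k\ge2$ and $s$ large in terms of $k$, the number of pairs of $s$-tuples in $\{1,\ldots,X\}^2$ with equal sums of all monomials of degrees $1,\ldots,k$ is $O_{s,k}(X^{4s-K})$, where $K$ is the sum of the degrees of these monomials. Use this with $k=D+1$ and $X=n_2$, and remove the equations of degree $D+1$ as in Lemma \ref{lRegular}. Bounding each monomial $t_1^it_2^j$ by $n_2^{i+j}$ and using $n\ge n_2^2/\lambda$, we get $I_s(\T)=O_{D,\lambda}(1/B)$. This gives (R1).

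By Newton's interpolation formula, $V$ is the common kernel of the mixed differences of total order $m$ that fit in the field. So $V^\perp$ is spanned by integer-valued functions with $\|z\|_1=2^m$. For $b>2^m$, these functions annihilate every $g$ in (R2), and we may take $W=V$. For (R3), apply (\ref{eSpread}) along the row through a point where $|f|_\Z$ is largest, and then along the column through each point obtained. This gives at least $n/(16\ell^4)$ plots with $|f|_\Z\ge\rho(f)/\ell^2$.

Fix such a $b\ge\max(b_0,2^mL_D^2)$, and let $H=2^m$, $U=V^\perp$ and $r(D,\lambda)=r_*=b^{41}HL_D^2$. The integers that satisfy (\ref{eField}) in place of $r_u$ form an additive group, which contains $L_D^2$ by the proof of Proposition \ref{pDiv}. A union of classes satisfying (\ref{eBalance}) also satisfies it. By splitting off classes of size $r_*$, we may therefore assume $r_*\le r_u<2r_*$. Then $n\le2b^{42}v\le e^bv$, and $y_u=r_u/n$ satisfies the bounds of Theorem \ref{tRound}.

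The integer-valued functions $\Delta_i(t_1)\Delta_j(t_2)$, $i+j\le D$, are dual to the basis of $V$ given above. Their combination with the integer coefficients (\ref{eField}) differs from $y_u$ by an element of $V^\perp$. Hence $y_u\in\Z^\T+U$, and Theorem \ref{tRound} gives a balanced exact design.
\qed

\end{document}
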